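# Optimal Private Best Arm Identification and Sequential Testing in Two Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fixed-confidence identification under differential privacy. A learner samples $K$ arms, must answer a question about them with error probability at most $\delta$, and must keep its transcript $(\epsilon,\gamma)$-differentially private. Even for Bernoulli best arm identification with $\gamma=0$, the best known upper and lower bounds differ by a constant factor of up to 8 as $\delta\to0$. We propose the two-batch private identification (Duo-PI) algorithm, which closes this gap and uses $2+o(1)$ batches in expectation, the fewest possible. Duo-PI is also exactly optimal for every identification problem with finite-alphabet or unit-variance Gaussian arms, for best arm identification with arbitrary rewards in $[0,1]$, and for sequential tests of weakly closed composite nulls. A new lower bound shows that it remains optimal under approximate privacy. For $\gamma=\delta^c$, the optimal constant moves from its non-private value at $c=0$ to its pure-privacy value at $c=1$. Building on Duo-PI, we give a best arm algorithm, Duo-PBAI, that in addition has near-optimal expected sample complexity at every fixed $\delta$.

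## 1 Introduction

Adaptive experiments, such as dose-finding trials and user studies, use each participant's response to decide what to try next. The treatments, the stopping time and the conclusion all depend on these responses, so publishing them can expose a participant. Differential privacy (DP) [10] limits this exposure at the price of additional observations.

In this paper, we determine that price in the fixed-confidence setting. An instance $\boldsymbol\nu=(\nu_1,\dots,\nu_K)$ assigns a distribution to each of $K$ arms. There is a finite set of answers, and $\mathrm{Alt}_i\ne\emptyset$ is the set of instances on which answer $i$ is wrong. The learner pulls arms and returns an answer after $N_\delta\le\infty$ pulls. It is *$\delta$-correct* if, on every instance, it returns a wrong answer with probability at most $\delta$. In best arm identification (BAI), $\mathrm{Alt}_i$ consists of the instances of the model in which some arm has a larger mean than arm $i$. In a sequential test, $K=1$, the only answer is "reject", and $\mathrm{Alt}$ is the null hypothesis.

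Without privacy, the optimal value of $\mathbb E[N_\delta]/\log(1/\delta)$ is given by a max-min game over Kullback-Leibler (KL) divergences [7, 12]. For Bernoulli BAI under pure $\epsilon$-DP, Jourdan and Azize [15] proved a lower bound of the same form with KL replaced by $d_\epsilon$, where
$$d_s(\nu,\lambda):=\inf_{\phi}\big\{s\,\mathrm{TV}(\nu,\phi)+\mathrm{KL}(\phi\,\|\,\lambda)\big\}.\tag{1}$$
Their algorithm meets this bound only up to a constant smaller than 8. Jacobsen et al. [13] showed that $d_\epsilon$ is the exact rate for two simple hypotheses, and they left composite hypotheses and approximate privacy open. Our first question is therefore:

> *What is the exact asymptotic sample complexity of private identification, under pure and under approximate privacy?*

The usual optimal algorithms inspect their data again and again, and every inspection must be privatized. We avoid this with an idea that Jin et al. [14] developed to save batches. Their Tri-BBAI algorithm plans the experiment from a pilot of negligible size, tests once, and rarely needs its fallback. An algorithm of this shape has little to reveal. Ours typically releases one noisy pilot and one further bit.

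A limit as $\delta\to0$ says nothing about any particular $\delta$, which raises a second question:

> *Can an exactly optimal private algorithm also have near-optimal expected sample complexity at every confidence level?*

We answer both. Fix $\epsilon>0$, let $\gamma=\gamma_\delta\in[0,1]$, and assume that the following limit exists:
$$c:=\lim_{\delta\to0}\min\Big\{1,\frac{\log(1/\gamma_\delta)}{\log(1/\delta)}\Big\}.$$
Pure privacy has $c=1$. With $\boldsymbol w$ ranging over the probability simplex, define
$$T^*_{\epsilon,c}(\boldsymbol\nu)^{-1}:=\max_i\ \sup_{\boldsymbol w}\ \inf_{\boldsymbol\lambda\in\mathrm{Alt}_i}\ \sup_{s\ge\epsilon}\ \frac{\sum_a w_a\,d_s(\nu_a,\lambda_a)}{1-c+cs/\epsilon}.\tag{2}$$
At $c=1$ this is the constant of [15], and at $c=0$ it is the non-private constant. We make three **main contributions**.

- We propose Duo-PI (Algorithm 1), for which $\mathbb E[N_\delta]/\log(1/\delta)\to T^*_{\epsilon,c}(\boldsymbol\nu)$ under a mild regularity condition. This closes the gap of [15] and covers structured, nonparametric and composite problems. Duo-PI uses $2+o(1)$ batches in expectation, which is optimal.
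- We prove the matching lower bound for all $c\in[0,1]$, against fully adaptive algorithms and without the regularity condition. To first order, approximate privacy gains nothing over pure privacy when $\gamma\le\delta$, and it costs nothing when $\gamma=\delta^{o(1)}$. We also deduce the optimal private e-power for composite nulls and for approximate privacy, as asked in [13].
- For BAI with rewards in $[0,1]$, we propose Duo-PBAI (Algorithm 2). It keeps these guarantees and has near-optimal expected sample complexity for every $\delta$.

Table 1 places these results next to earlier ones.

**Table 1.** Guarantees as $\delta\to0$. The ratio compares the proved upper bound with the lower bound. A dash means that no such result is given.

| Algorithm | Problem | Privacy | Ratio | Expected batches |
|---|---|---|---|---|
| Tri-BBAI [14] | BAI, exponential family | none | 1 | 3 |
| DP-TT [15] | BAI, Bernoulli, distinct means | pure | below 8 | unbounded |
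| Jacobsen et al. [13] | two simple hypotheses | pure | arbitrarily near 1 | – |
| **Duo-PI** | any regular problem | pure or approximate | 1 | 2 |

## 2 Related Work

Chernoff [7] introduced the max-min game for sequential experiments, and Garivier and Kaufmann [12] attained its value for BAI. Degenne and Koolen [8] treated multiple correct answers. Degenne and Serré [9] showed that the classical constant can be unattainable in irregular models, even without privacy. They also gave a non-private algorithm that is optimal in all dominated models.

Planning an experiment from a small pilot goes back at least to Kiefer and Sacks [16], and efficient three-stage tests to Lorden [18]. Our template is that of Jin et al. [14], from whom we take the pessimistically shifted pilot estimates, the capped main batch, the single test, and the re-sampling of eliminated arms. Tuynman and Degenne [21] studied batches in general pure exploration. Ren et al. [19] proved a batch lower bound for asymptotically optimal regret, analogous to ours.

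Sajed and Sheffet [20] introduced private successive elimination, whose number of pulls has the order of our Theorem 4.1 with probability $1-\delta$. Azize et al. [3] gave private BAI bounds that were later sharpened in [15]. The divergence (1) is due to Azize et al. [4], who studied regret. Chen et al. [6] considered fixed budgets, a setting with a different exponent.

Canonne et al. [5] showed that clipped log-likelihood ratios give order-optimal private tests of simple hypotheses, and Jacobsen et al. [13] found the clipping that attains $d_\epsilon$. Lemma A.1 is a form of their duality. Our lower bound uses a coupling, as in [1], through an intermediate distribution, as in [5, 13, 15]. The truncation in our test follows propose-test-release [11]. The new ingredients are formula (2), the statistic (5), and a form of approximate group privacy that charges only for the entries an adaptive algorithm reads (Lemma B.1).

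## 3 Achieving Asymptotic Optimality under Privacy with Two Batches

### 3.1 Reward Distribution and Privacy Model

Observations lie in a compact metric space $\mathcal X$. For unbounded real rewards, take $\mathcal X=[-\infty,\infty]$. The set of all instances is compact in the weak topology.

Participant $t$ is a row $(D_{t,1},\dots,D_{t,K})$ of a table $D$. If the $t$-th pull is of arm $a$, the learner sees only $D_{t,a}$. Under $\boldsymbol\nu$, the entries are independent and $D_{t,a}\sim\nu_a$. The *transcript* is the sequence of pulled arms together with the answer. An algorithm is *$(\epsilon,\gamma)$-DP* if
$$\mathbb P_D(E)\le e^\epsilon\,\mathbb P_{D'}(E)+\gamma$$
for all measurable sets $E$ of transcripts and all tables $D,D'$ that differ in one row. For $\gamma=0$, this inequality restricted to finite transcripts is equivalent to the global DP of [15]. Our lower bound uses only finite transcripts, so both of our bounds apply in their model. A *batch* is a list of pulls chosen before any of them is observed.

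**Definition 3.1.** The problem is *regular at* $\boldsymbol\nu$ if for every $i$, every $\boldsymbol\lambda$ in the weak closure of $\mathrm{Alt}_i$ and every $\zeta>0$, some $\boldsymbol\lambda'\in\mathrm{Alt}_i$ satisfies $d_s(\nu_a,\lambda'_a)\le d_s(\nu_a,\lambda_a)+\zeta$ for all $a$ and all $s\ge\epsilon$.

**Proposition 3.2.** *The problem is regular at $\boldsymbol\nu$ in each of the following cases.*

1. *Every $\mathrm{Alt}_i$ is weakly closed.*
2. *All distributions are supported on a common finite set.*
3. *All distributions are Gaussian with unit variance.*
4. *The problem is BAI over all distributions on $[0,1]$.*

Cases 2 and 3 place no restriction on the sets $\mathrm{Alt}_i$. They include top-$k$, thresholding, approximate best arm and linear bandit problems.

### 3.2 The Proposed Two-Batch Algorithm

A *probe* consists of a scale $s\ge\epsilon$ and one continuous function $\mathcal X\to[0,1]$ for each arm. The space of probes is separable in the uniform norm. Fix a dense sequence $(s_j,g_{j1},\dots,g_{jK})_{j\ge1}$. For counts $\boldsymbol n\in[0,\infty)^K$, an array $y=(y_{ja})$ and an instance $\boldsymbol\lambda$, let
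$$S_j(\boldsymbol n,y,\boldsymbol\lambda):=\sum_a n_a\Big(s_jy_{ja}-\log\int e^{s_jg_{ja}}\,\mathrm d\lambda_a\Big).\tag{3}$$
If $y_{ja}$ is the average of $g_{ja}$ over $n_a$ samples from $\lambda_a$, then $\mathbb E[e^{S_j}]=1$. A large $S_j$ is therefore evidence against $\boldsymbol\lambda$.

The algorithm makes *attempts*. An attempt with target $L>1$ uses
$$\begin{gathered}m=\lceil\log L\rceil,\qquad n_0=\lceil\sqrt L\rceil,\qquad\rho=L^{-1/8},\qquad M=L^2,\\ B=L+\log(m+1),\qquad \ell=\min\{B,\ \epsilon+\log(1/\gamma)\},\end{gathered}\tag{4}$$
and the statistic
$$Z_i(\boldsymbol n,y):=\inf_{\boldsymbol\lambda\in\mathrm{Alt}_i}\ \max_{j\le m}\ \frac{\epsilon}{s_j}\Big(S_j(\boldsymbol n,y,\boldsymbol\lambda)-B+\ell\Big).\tag{5}$$
This is finite, continuous in $y$, and nondecreasing in each $y_{ja}$. We write $|\boldsymbol n|=\sum_an_a$, and $\mathrm{Lap}(b)$ for an independent Laplace variable of scale $b$.

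> **Algorithm 1: Two-Batch Private Identification (Duo-PI)**
>
> **Input:** $\delta,\epsilon,\gamma$. Set $L\leftarrow\log(4/\delta)$.
>
> *Stage I.* Pull each arm $n_0$ times. For $j\le m$ and each arm $a$, let $\tilde y_{ja}$ be the average of $g_{ja}$ over these pulls of $a$, plus $\mathrm{Lap}(m/(\epsilon n_0))$. Set $b_{ja}\leftarrow\tilde y_{ja}-2\rho$.
>
> *Stage II.* Call a plan $(i,\boldsymbol n)$ with integer counts *admissible* if $\min_an_a\ge n_0$, $|\boldsymbol n|\le M$ and $Z_i(\boldsymbol n,b)\ge\ell+\sqrt L$. If there is none, go to Stage IV. Otherwise choose one with the smallest $|\boldsymbol n|$. Pull each arm $a$ another $n_a$ times, and let $\hat y_{ja}$ be the average of $g_{ja}$ over these new pulls.
>
> *Stage III.* Let $Z\leftarrow Z_i(\boldsymbol n,\hat y)$ and $W\leftarrow\mathrm{Lap}(1)$. If $\ell<B$ and $Z\le0$, go to Stage IV. Otherwise **return** $i$ if $Z+W>\ell$.
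>
> *Stage IV.* Double $L$, discard all data, and start a new attempt at Stage I.

**Stage I: Private pilot.** This stage releases estimates of the means of the first $m$ probes and lowers them by $2\rho$.

**Purpose.** The pilot costs $o(L)$ pulls, yet its sampling error and its noise both vanish. The shift makes $b$ a likely lower bound on the averages of the next batch.

**Stage II: Planned exploration.** The algorithm picks the cheapest answer and allocation that would pass the test with room to spare if the averages were $b$.

**Purpose.** The plan depends only on released values, so it has no further privacy cost. Planning against the test itself also removes any need for the optimal allocation to be unique or continuous.

**Stage III: Private test.** The main batch is used to release a single bit.

**Purpose.** The factor $\epsilon/s_j$ gives every term of (5) sensitivity $\epsilon$, and maxima and infima preserve this. One noise variable therefore covers all arms, probes and alternatives. To pass, a probe of scale $s$ needs evidence of about $(B-\ell)+(s/\epsilon)\ell\approx(1-c+cs/\epsilon)L$. This is the denominator of (2).

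**Stage IV: Re-exploration.** A failed attempt is repeated with a doubled target.

**Purpose.** For large $L$, an attempt fails with probability at most $L^{-3}$ and the next one costs $O(L^2)$ pulls. Repetitions are thus negligible in expectation.

### 3.3 Theoretical Guarantees of Duo-PI

All limits below may be taken along any sequence $\delta\to0$.

**Theorem 3.3 (Lower Bound).** *For any family of $\delta$-correct, $(\epsilon,\gamma_\delta)$-DP algorithms, any $\boldsymbol\nu$ and any $T<T^*_{\epsilon,c}(\boldsymbol\nu)$,*
$$\lim_{\delta\to0}\mathbb P_{\boldsymbol\nu}\big(N_\delta\le T\log(1/\delta)\big)=0.$$
*In particular, $\liminf_{\delta\to0}\mathbb E_{\boldsymbol\nu}[N_\delta]/\log(1/\delta)\ge T^*_{\epsilon,c}(\boldsymbol\nu)$.*

**Theorem 3.4 (Asymptotic Sample Complexity).** *Suppose that the problem is regular at $\boldsymbol\nu$ and $T^*_{\epsilon,c}(\boldsymbol\nu)<\infty$. Then Algorithm 1 has $\mathbb E_{\boldsymbol\nu}[N_\delta]<\infty$ for every $\delta$, and*
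$$\lim_{\delta\to0}\frac{\mathbb E_{\boldsymbol\nu}[N_\delta]}{\log(1/\delta)}=T^*_{\epsilon,c}(\boldsymbol\nu).\tag{6}$$

**Theorem 3.5 (Privacy and Correctness).** *For all $\delta\in(0,1)$, $\epsilon>0$ and $\gamma\in[0,1]$, Algorithm 1 is $(\epsilon,\gamma)$-DP and $\delta$-correct.*

**Theorem 3.6 (Asymptotic Batch Complexity).** *Under the assumptions of Theorem 3.4, Algorithm 1 uses at most $2+o(1)$ batches in expectation. Conversely, suppose that a private, $\delta$-correct family satisfies (6) at some instance $\boldsymbol\nu'$. Then it uses at least $2-o(1)$ batches in expectation at every $\boldsymbol\nu$ with $T^*_{\epsilon,c}(\boldsymbol\nu)>T^*_{\epsilon,c}(\boldsymbol\nu')$.*

An *e-value* for a null $\mathrm{Alt}$ is a randomized statistic $E\ge0$ of $n$ samples whose mean is at most 1 under every $\lambda\in\mathrm{Alt}$. Its *e-power* against $\nu$ is $\mathbb E_\nu[\log E]$.

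**Corollary 3.7 (Optimal E-power).** *Let $K=1$, let the null be regular at $\nu$, and let $n^{-1}\log(1/\gamma_n)\to r\in[0,\infty]$. Assume that either $\gamma_n\equiv0$ or $\mathrm{KL}(\nu\|\lambda)<\infty$ for all $\lambda\in\mathrm{Alt}$. Then the supremum of the e-power over $(\epsilon,\gamma_n)$-DP e-values is $(R+o(1))n$, where, with $\infty\cdot0=0$,*
$$R=\inf_{\lambda\in\mathrm{Alt}}\ \sup_{s\ge\epsilon}\big\{d_s(\nu,\lambda)-r(s/\epsilon-1)\big\}.$$

**Remark 3.8.** The role of $c$ is clearest under strong privacy. For Bernoulli BAI with gaps $0<\Delta_2\le\dots\le\Delta_K$ to the best mean, Appendix A shows that
$$\lim_{\epsilon\to0}\epsilon\,T^*_{\epsilon,c}(\boldsymbol\nu)=c\Big(\frac1{\Delta_2}+\sum_{a>1}\frac1{\Delta_a}\Big).$$
In this regime, relaxing $\gamma=0$ to $\gamma=\sqrt\delta$ halves the number of participants.

## 4 Best of Both Worlds: Adding a Finite-Confidence Guarantee

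We now consider BAI with $K\ge2$ and $\mathcal X=[0,1]$. The means are $\mu_1>\mu_2\ge\dots\ge\mu_K$, and $\Delta_a=\mu_1-\mu_a$. Define
$$h(z):=\frac1{z^2}+\frac1{\epsilon z},\qquad H:=\sum_{a>1}h(\Delta_a).$$

Algorithm 2 changes Duo-PI in two places. First, the cap adapts to the instance. Take the first probe to have $g_{1a}(z)=z$, let $\hat a$ maximize $\tilde y_{1a}$, and set
$$M:=\min\{L^2,\ 10\hat HL\},\qquad\hat H:=\sum_{a\ne\hat a}h\big(\max\{\tilde y_{1\hat a}-\tilde y_{1a},\ \rho\}\big).\tag{7}$$

Second, Stage IV becomes an elimination procedure. For $k\ge1$, let
$$\eta_k=2^{-k},\qquad\delta_k=\frac{\delta}{4K^5k^2},\qquad q_k=2h(\eta_k)\log\frac3{\delta_k},\qquad p=\lceil\log_2K\rceil.$$
To *measure an arm at level $k$* is to pull it $\lceil q_k\rceil$ fresh times and release the average plus $\mathrm{Lap}(1/(\epsilon\lceil q_k\rceil))$. Each arm $a$ keeps its latest estimate $\hat\mu_a$, the level $k$ of that estimate, and the radius $e_a=\eta_k$.

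> **Algorithm 2: Two-Batch Private Best Arm Identification (Duo-PBAI)**
>
> *Stages I–III.* Let $L=\log(4/\delta)$. If $L$ is at least the constant $L_0(K,\epsilon)$ of Lemma B.2, run one attempt of Algorithm 1 with the cap (7). If no answer is returned, continue below.
>
> *Stage IV.* Mark all arms active. For $r=1,2,\dots$:
>
> 1. In one batch, measure each active arm at level $r$, and measure at level $r-p$ each dormant arm whose level is below $r-p$.
> 2. If some arm $i$ has $\hat\mu_i-e_i>\hat\mu_a+e_a$ for all $a\ne i$, **return** $i$.
> 3. Let $u\leftarrow\max_a(\hat\mu_a-e_a)$. Active arms with $\hat\mu_a+8e_a<u$ become dormant. Dormant arms with $\hat\mu_a+3e_a\ge u$ become active.

**Private Elimination.** Active arms are measured with doubling accuracy, and those that are clearly worse become dormant.

**Purpose.** When all estimates are accurate, arm $a$ stays active only until $\eta_r$ is of order $\Delta_a$. This is the mechanism of [20]. As Jin et al. [14] observed, elimination alone does not bound the expected cost. If the best arm is dropped and the next two are tied, the procedure may never stop.

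**Reviving Dormant Arms.** Dormant arms are re-measured $p$ levels behind the active ones, and they return if they look competitive.

**Purpose.** The lag makes all dormant arms together about as cheap as one active arm. It also ensures that a wrong estimate is overwritten within $p+1$ rounds. The check in [14] halts when it finds an inconsistency, whereas this one repairs the mistake.

**Theorem 4.1.** *For all $\delta\in(0,1)$, $\epsilon>0$ and $\gamma\in[0,1]$, Algorithm 2 is $(\epsilon,\gamma)$-DP and $\delta$-correct. It uses at most $\log_2(1/\Delta_2)+8$ batches in expectation, and for a universal constant $C$,*
$$\mathbb E_{\boldsymbol\nu}[N_\delta]\le C\sum_{a>1}\Big(\frac1{\Delta_a^2}+\frac1{\epsilon\Delta_a}\Big)\log\frac{K\log(4/\Delta_a)}{\delta}.\tag{8}$$

**Theorem 4.2.** *If the model is regular at $\boldsymbol\nu$, then Algorithm 2 satisfies (6) and uses at most $2+o(1)$ batches in expectation. This applies to Bernoulli rewards and to arbitrary rewards in $[0,1]$.*

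**Remark 4.3.** For Bernoulli arms and $\gamma=0$, it is shown in [15] that every private, $\delta$-correct algorithm has $\mathbb E[N_\delta]\ge\log(1/(3\delta))\sum_{a>1}1/d_\epsilon(\nu_a,\nu_1)$. Since $d_\epsilon\le\min\{\mathrm{KL},\epsilon\,\mathrm{TV}\}$, this is $\Omega(H\log(1/\delta))$ for means in $[1/4,3/4]$ and $\delta\le1/4$. There, (8) is tight up to the factor $K\log(4/\Delta_a)$ inside the logarithm.

## 5 Conclusion, Limitations, and Future Work

We determined the first-order sample complexity of private identification for regular problems, under both pure and approximate privacy, and showed that two batches attain it. For BAI, one algorithm combines this with a near-optimal bound at every confidence level.

The results concern sample complexity. We give no rate of convergence in (6) and no experiments, and evaluating (5) may be expensive for a general problem. For $\gamma>0$, our lower bound concerns privacy of the table. We do not claim it for the weaker "view" notion discussed in [2]. Natural next steps are the second-order term, and the exact constant in the local and shuffle models.

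## Notations

Fix $\boldsymbol\nu$. We write $T^*=T^*_{\epsilon,c}(\boldsymbol\nu)$, $z_+=\max\{z,0\}$, $\theta_{ja}=\int g_{ja}\,\mathrm d\nu_a$, and
$$\psi(s)=1-c+\frac{cs}\epsilon,\qquad G(\boldsymbol x,\boldsymbol\lambda)=\sup_{s\ge\epsilon}\frac{\sum_ax_a\,d_s(\nu_a,\lambda_a)}{\psi(s)}.$$
Note that $\psi(s)\ge1$ for $s\ge\epsilon$. The function $G$ is homogeneous and nondecreasing in $\boldsymbol x$, so (2) gives two facts.

- **(G1)** If $\boldsymbol x\in(0,\infty)^K$ and $|\boldsymbol x|<T^*$, then every $\mathrm{Alt}_i$ contains some $\boldsymbol\lambda$ with $G(\boldsymbol x,\boldsymbol\lambda)<1$.
- **(G2)** If $T^*<T<\infty$, then there are $i$ and $\boldsymbol x\in(0,\infty)^K$ with $|\boldsymbol x|<T$ and $\inf_{\mathrm{Alt}_i}G(\boldsymbol x,\cdot)>1$.

## A Computing with $d_s$ and $T^*$

**Lemma A.1.** *For all distributions $\nu,\lambda$ and all $s>0$,*
$$d_s(\nu,\lambda)=\sup_g\Big\{s\int g\,\mathrm d\nu-\log\int e^{sg}\,\mathrm d\lambda\Big\},$$
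*where $g:\mathcal X\to[0,1]$ is continuous. Moreover, $d_s$ increases to $\mathrm{KL}(\nu\|\lambda)$ as $s\to\infty$, and $d_s/s$ is nonincreasing.*

*Proof.* The choice $\phi=\lambda$ gives $d_s\le s$. We may therefore restrict (1) to the convex, weakly compact set $\{\phi:\mathrm{KL}(\phi\|\lambda)\le s\}$. Also, $\mathrm{TV}(\nu,\phi)=\sup_g\int g\,\mathrm d(\nu-\phi)$.

The function $s\int g\,\mathrm d(\nu-\phi)+\mathrm{KL}(\phi\|\lambda)$ is convex and lower semicontinuous in $\phi$, and affine and continuous in $g$. Sion's minimax theorem lets us exchange the infimum and the supremum. For fixed $g$, the Gibbs measure $\mathrm d\phi\propto e^{sg}\mathrm d\lambda$ is the minimizer. It has divergence at most $s$ and gives the stated value.

The limit in $s$ is then the Donsker–Varadhan formula. Both monotonicity claims follow from (1). ∎

The last sentence of the lemma identifies (2) at $c=0$ and at $c=1$. If $\mathcal X\subseteq[0,1]$ and the means of $\nu$ and $\lambda$ differ by $z$, then taking $g(y)=y$ or $g(y)=1-y$ and applying Hoeffding's lemma gives
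$$d_s(\nu,\lambda)\ge d_t(\nu,\lambda)\ge tz-t^2/8\qquad(0<t\le s).\tag{9}$$

**Lemma A.2.** *Let $\boldsymbol x\in(0,\infty)^K$ and $G(\boldsymbol x,\boldsymbol\lambda)<1$. For an instance $\boldsymbol\phi$, put*
$$v(\boldsymbol\phi)=\epsilon\sum_ax_a\mathrm{TV}(\nu_a,\phi_a),\qquad u(\boldsymbol\phi)=\sum_ax_a\mathrm{KL}(\phi_a\|\lambda_a).$$
*Then some $\boldsymbol\phi$ satisfies $v+u<1$, and either $v<c$ or $\boldsymbol\phi=\boldsymbol\nu$.*

*Proof.* If $c=0$, then $G(\boldsymbol x,\boldsymbol\lambda)=u(\boldsymbol\nu)$ by Lemma A.1, so $\boldsymbol\phi=\boldsymbol\nu$ works.

Let $c>0$, and suppose that no $\boldsymbol\phi$ has both $v<c$ and $v+u<1$. Consider the points $(z_1,z_2)\in\mathbb R^2$ such that $v\le z_1$ and $v+u\le z_2$ for some $\boldsymbol\phi$. They form a nonempty convex set that misses the open quadrant $\{z_1<c,\ z_2<1\}$. A separating line gives $\alpha,\beta\ge0$, not both zero, such that
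$$\alpha v+\beta(v+u)\ge\alpha c+\beta\quad\text{whenever }u<\infty.$$
If $\beta>0$, normalize it to 1 and let $s=(1+\alpha)\epsilon$. Then $\sum_ax_ad_s=\inf_{\boldsymbol\phi}\{(1+\alpha)v+u\}\ge1+\alpha c=\psi(s)$. If $\beta=0$, then $\sum_ax_ad_s\ge cs/\epsilon$ for all $s$, and $(cs/\epsilon)/\psi(s)\to1$ as $s\to\infty$. In both cases $G\ge1$, a contradiction. ∎

*Proof of Proposition 3.2.* Case 1 is immediate. For cases 2 and 4, Lemma A.1 shows that it suffices to find $\boldsymbol\lambda'\in\mathrm{Alt}_i$ with $\lambda'_a\ge e^{-\zeta}\lambda_a$ as measures for all $a$. In case 2, any $\boldsymbol\lambda'$ close enough to $\boldsymbol\lambda$ has this property. In case 4, some arm $b\ne i$ has mean at least that of arm $i$ under $\boldsymbol\lambda$. Multiply every $\lambda_a$ by $e^{-\zeta}$, and put the remaining mass at 1 for arm $b$ and at 0 for the other arms.

In case 3, take $\boldsymbol\lambda^k\in\mathrm{Alt}_i$ converging to $\boldsymbol\lambda$. Each $\lambda_a$ is Gaussian or a point mass at $\pm\infty$. For a point mass, $d_s(\nu_a,\lambda_a)=s\ge d_s(\nu_a,\lambda_a^k)$. For a Gaussian, the means converge, so $\lambda^k_a\to\lambda_a$ in total variation. Lemma A.1 then gives $d_s(\nu_a,\lambda_a^k)\to d_s(\nu_a,\lambda_a)$ for each finite $s$. The same holds for $d_\infty:=\mathrm{KL}$ by the Gaussian formula. These functions of $s\in[\epsilon,\infty]$ are monotone and have a finite continuous limit, so they converge uniformly. ∎

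*Proof of Remark 3.8.* Let
$$V=\sup_{\boldsymbol w}\inf_{\mathrm{Alt}_1}\sum_aw_a\mathrm{TV}(\nu_a,\lambda_a)=\sup_{\boldsymbol w}\min_{a>1}\min\{w_1,w_a\}\Delta_a=\Big(\frac1{\Delta_2}+\sum_{a>1}\frac1{\Delta_a}\Big)^{-1}.$$
Let $\epsilon\le1$. Using (9) at $s=t=\sqrt\epsilon$ on the left, and $d_s\le s\,\mathrm{TV}$ on the right,
$$\frac{V-\sqrt\epsilon/8}{(1-c)\sqrt\epsilon+c}\le\frac1{\epsilon T^*}\le\frac Vc.$$
Now let $\epsilon\to0$. ∎

## B Proof of Theorems in Section 3

### B.1 Proof of Theorem 3.3

Ordinary group privacy charges for every row in which two tables differ. We need to charge only for the entries that are read, although these depend on the transcript.

**Lemma B.1.** *Fix tables $D,D'$ and an $(\epsilon,\gamma)$-DP algorithm. Let $E$ be a set of finite transcripts, each of which makes at most $n$ pulls and reads at most $k$ entries where $D$ and $D'$ differ. Then $\mathbb P_D(E)\le e^{\epsilon k}(\mathbb P_{D'}(E)+n\gamma)$.*

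Let $L=\log(1/\delta)$. Fix an answer $i$ and $\boldsymbol x\in(0,\infty)^K$ with $|\boldsymbol x|<T^*$. Let $F$ be the set of transcripts that return $i$ and pull each arm $a$ at most $x_aL$ times. We first show that
$$\mathbb P_{\boldsymbol\nu}(F)\to0.\tag{10}$$

Take $\boldsymbol\lambda\in\mathrm{Alt}_i$ from (G1), and take $\boldsymbol\phi,v,u$ from Lemma A.2. Choose $\zeta>0$ with $v+u+2\zeta<1$, and with $v+\zeta<c$ if $\boldsymbol\phi\ne\boldsymbol\nu$. Let $f_a=\log(\mathrm d\phi_a/\mathrm d\lambda_a)$. It is $\phi_a$-integrable, with mean $\mathrm{KL}(\phi_a\|\lambda_a)\ge0$.

Draw the pairs $(D_{t,a},D'_{t,a})$ independently from maximal couplings of $\nu_a$ and $\phi_a$. Given the two tables, define two sets of transcripts.

- $F'$ consists of the members of $F$ whose arms $a_1,a_2,\dots$ satisfy $\sum_tf_{a_t}(D'_{t,a_t})\le(u+\zeta)L$.
- $E$ consists of the members of $F'$ that read at most $(v+\zeta)L/\epsilon$ differing entries.

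Run the algorithm on $D$. The pairs at the successive pulls of arm $a$ can be realized as an initial segment of an i.i.d. sequence [17, Section 4.6]. For i.i.d. integrable variables $Y_k$ with nonnegative mean, the strong law gives
$$L^{-1}\max_{0\le k\le x_aL}(Y_1+\dots+Y_k)\to x_a\mathbb E[Y_1].$$
Apply this for each arm to $f_a(D'_{t,a})$ and to $\mathbf 1\{D_{t,a}\ne D'_{t,a}\}$. It follows that the transcript lies in $F\setminus E$ with probability $o(1)$. By Lemma B.1,
$$\mathbb P_{\boldsymbol\nu}(F)\le o(1)+e^{(v+\zeta)L}\big(\mathbb E[\mathbb P_{D'}(F')]+|\boldsymbol x|L\gamma\big).\tag{11}$$
If $\boldsymbol\phi=\boldsymbol\nu$, then $D=D'$ and the term with $\gamma$ can be omitted. Otherwise it vanishes, because $\gamma\le e^{-(c-o(1))L}$ and $v+\zeta<c$.

The probability of a finite transcript depends only on the entries it reads. For each transcript in $F$, change the law of those entries from $\boldsymbol\phi$ to $\boldsymbol\lambda$. The likelihood ratio is at most $e^{(u+\zeta)L}$ whenever the transcript is in $F'$. Hence
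$$\mathbb E[\mathbb P_{D'}(F')]\le e^{(u+\zeta)L}\,\mathbb P_{\boldsymbol\lambda}(F)\le e^{(u+\zeta-1)L},$$
where the last step uses $\delta$-correctness. Together with (11), this proves (10).

Finally, choose $\xi>0$ with $T+K\xi<T^*$. If $N_\delta\le TL$, then the vector of pull counts is dominated by $L\boldsymbol x$ for some $\boldsymbol x\in\{\xi,2\xi,\dots\}^K$ with $|\boldsymbol x|\le T+K\xi$. There are finitely many such pairs $(i,\boldsymbol x)$, so summing (10) proves the theorem. ∎

We record a consequence. If $T^*<\infty$, the theorem gives $\mathbb E[(T^*-N_\delta/L)_+]\to0$. If (6) also holds, then $\mathbb E[(N_\delta/L-T^*)_+]\to0$ as well, and so
$$N_\delta/\log(1/\delta)\to T^*\quad\text{in probability}.\tag{12}$$

### B.2 Proof of Theorem 3.4

For one attempt, let $\mathcal E_0$ be the event that $|\tilde y_{ja}-\theta_{ja}|\le\rho$ for all $j\le m$ and all $a$, and that, if a plan is chosen, also $|\hat y_{ja}-\theta_{ja}|\le\rho$ for all such $j,a$ and $W>-\sqrt L$.

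**Lemma B.2.** *There is $L_0(K,\epsilon)$ such that $\mathbb P(\mathcal E_0^c)\le L^{-3}$ for all $L\ge L_0(K,\epsilon)$, whatever the instance and the cap $M$.*

**Lemma B.3.** *Suppose that the problem is regular at $\boldsymbol\nu$ and $T^*<T<\infty$. On $\mathcal E_0$, the following hold.*

1. *If an admissible plan exists, Stage III returns an answer.*
2. *If $L$ exceeds a deterministic threshold independent of $\delta$ and $\gamma$, an admissible plan exists.*
3. *In the first attempt, for small enough $\delta$, some admissible plan has $|\boldsymbol n|\le TL$.*

Attempt $r$ has target $L_r=2^{r-1}\log(4/\delta)$ and makes at most $K\lceil\sqrt{L_r}\rceil+L_r^2$ pulls. By the two lemmas, it fails with probability at most $L_r^{-3}$ once $L_r$ is large. This makes $\mathbb E[N_\delta]$ finite for every $\delta$. For small $\delta$,
$$\mathbb E[N_\delta]\le K\lceil\sqrt{L_1}\rceil+TL_1+L_1^2\cdot L_1^{-3}+\sum_{r\ge2}L_{r-1}^{-3}\big(K\lceil\sqrt{L_r}\rceil+L_r^2\big)=TL_1+o(L_1).$$
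Let $T\downarrow T^*$. The reverse inequality follows from Theorems 3.3 and 3.5. ∎

### B.3 Proof of Theorem 3.5

**Proof of Privacy.** Each batch leads to one release: the array $\tilde y$ in Stage I, or the decision in Stage III. Changing a row of the pilot moves $m$ averages by at most $1/n_0$ each. Hence $\tilde y$ is $\epsilon$-DP by the Laplace mechanism [10].

Changing a row of the main batch moves each $S_j$ by at most $s_j$, so the two values of $Z$ differ by at most $\epsilon$. There are three cases.

- If $\ell=B$, or both values are positive, the decision is the same function of $Z+W$ on both tables. It satisfies the $\epsilon$-DP inequality.
- If $\ell<B$ and both values are nonpositive, neither run returns an answer.
- If $\ell<B$ and exactly one value is positive, that value is at most $\epsilon$. The probabilities of returning are $0$ and at most $e^{\epsilon-\ell}=\gamma$.

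Each release is therefore $(\epsilon,\gamma)$-DP in the rows of its own batch.

Now let $D,D'$ differ in row $t$. The releases made before the batch containing row $t$ have the same law under both tables. They determine whether that batch takes place and what it is. Condition on them. The next release is $(\epsilon,\gamma)$-DP, and everything after it uses only releases, fresh noise, and rows on which the tables agree. Averaging over the conditioning shows that the transcript is $(\epsilon,\gamma)$-DP.

**Proof of Correctness.** Let $\boldsymbol\lambda$ be the true instance. Consider one attempt, and condition on a pilot that selects $(i,\boldsymbol n)$ with $\boldsymbol\lambda\in\mathrm{Alt}_i$. Write $S_j=S_j(\boldsymbol n,\hat y,\boldsymbol\lambda)$. The main batch is fresh, so $\mathbb E[e^{S_j}]=1$.

If $Z>0$, then $Z\le\max_jS_j-B+\ell$, because $\epsilon/s_j\le1$. Since $\mathbb P(W>z)\le e^{-z}$ for all real $z$, the probability of returning is at most $e^{Z-\ell}\le e^{-B}\sum_je^{S_j}$. If $Z\le0$, returning requires $\ell=B$ and has probability at most $e^{-B}$.

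The attempt thus errs with probability at most $(m+1)e^{-B}=e^{-L}$. Summing over attempts gives $\sum_{r\ge1}(\delta/4)^{2^{r-1}}\le\delta$. ∎

### B.4 Proof of Theorem 3.6

Each attempt has at most two batches. By Section B.2, for small $\delta$ the expected total is at most $2+2\sum_rL_r^{-3}=2+o(1)$.

For the converse, pick $T$ strictly between the two constants. By (12) at $\boldsymbol\nu'$, the first batch has size at most $T\log(1/\delta)$ with probability tending to 1. The law of that size does not depend on the instance. Under $\boldsymbol\nu$, Theorem 3.3 gives $N_\delta>T\log(1/\delta)$ with probability tending to 1, which forces a second batch. ∎

### B.5 Proof of Corollary 3.7

For $R'>0$, put $\delta=e^{-nR'}$. Then $c=\min\{1,r/R'\}$ and $R'\psi(s)=R'+\min\{R',r\}(s/\epsilon-1)$.

**Achievability.** If $R=0$, take $E=1$. Otherwise let $0<R'<R$. By regularity, each $\lambda$ in the closure of the null has some $s$ with $d_s>R'+r(s/\epsilon-1)$, and hence $G(1/R',\lambda)>1$. By Lemma A.1, $G$ is lower semicontinuous in $\lambda$. Compactness then gives $T^*<1/R'$.

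Let $A$ be the event that Duo-PI rejects within $n$ samples. By (12), $\mathbb P_\nu(A)\to1$. By Theorem 3.5, $E=(1+\delta^{-1}\mathbf 1_A)/2$ is a private e-value. Its e-power is at least $nR'\,\mathbb P_\nu(A)-\log2$.

**Converse.** For $\gamma_n\equiv0$, [13, Proposition 2.1 and Corollary 2.1.1] bound the e-power of any $\epsilon$-DP e-value for a simple null $\lambda$ by $n\,d_\epsilon(\nu,\lambda)$. Take the infimum over $\lambda$.

Otherwise let $R'>R$, and choose $\lambda$ whose supremum in the definition of $R$ equals some $R''<R'$. Put $\kappa=\mathrm{KL}(\nu\|\lambda)<\infty$. If $r\ge R'$, then $G(1/R',\lambda)=d_\epsilon/R'<1$. If $r<R'$, then $R'\psi(s)\ge d_s+R'-R''$, so $G(1/R',\lambda)\le\kappa/(\kappa+R'-R'')<1$. In both cases $T^*>1/R'$.

Given a private e-value $E$, consider the test that rejects at time $n$ on $A=\{E>1/\delta\}$ and otherwise never stops. It is private and $\delta$-correct, so $\mathbb P_\nu(A)\to0$ by Theorem 3.3. Let $\Lambda=\mathrm d\nu^n/\mathrm d\lambda^n$. We have $\log E\le\log\Lambda+E/\Lambda$ and $\mathbb E_\nu[E/\Lambda]\le1$. Therefore
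$$\mathbb E_\nu[\log E]\le nR'+\mathbb E_\nu[\mathbf 1_A\log\Lambda]+1=nR'+o(n),$$
because $n^{-1}\log\Lambda\to\kappa$ in $L^1$. ∎

## C Proof of Theorems in Section 4

Two lemmas control the cap and the new Stage IV.

**Lemma C.1.** *We have $T^*\le8H$. On $\mathcal E_0$, $\hat H\le9H$, and $\hat H\to H$ uniformly as $L\to\infty$.*

Stage IV measures each arm at most once per level, so we may draw all of its estimates $\hat\mu_{a,k}$ in advance. Hoeffding's inequality and the Laplace tail give, for $z\ge1$,
$$\mathbb P\big(|\hat\mu_{a,k}-\mu_a|>z\eta_k\big)\le2e^{-q_kz^2\eta_k^2/2}+e^{-\epsilon q_kz\eta_k/2}\le3(\delta_k/3)^z\le\delta_k^{\,z}.\tag{13}$$
We also have $\lceil q_k\rceil\le2q_k\le q_{k+1}\le8q_k$.

For $a>1$, let $r_a$ be the least $r$ with $\eta_r\le\Delta_a/16$. Call level $k$ *bad* if $|\hat\mu_{a,k}-\mu_a|>\max\{\eta_k,\eta_{r_2}\}$ for some arm $a$. Let $J$ be the last bad level, with $J=0$ if there is none. Put $l_j=(j-r_2)_+$. By (13) and $\delta_j\le1/128$,
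$$\mathbb P(\text{level }j\text{ is bad})\le K\delta_j^{\,2^{l_j}}\le K\delta_j\,128^{-l_j}.\tag{14}$$
In particular, $J<\infty$ almost surely.

**Lemma C.2.** *If $J=0$, Stage IV stops by round $r_2$ and makes $O(\sum_{a>1}q_{r_a})$ pulls. If $J\ge1$, it stops by round $\max\{r_2,\ J+p+2\}$.*

*Proof of Theorem 4.1.*

**Proof of Privacy and Correctness.** The cap (7) depends only on $\tilde y$. Each row in Stage IV enters a single $\epsilon$-DP noisy average. Section B.3 therefore gives privacy.

The attempt errs with probability at most $\delta/4$. Stage IV can err only if some estimate misses its mean by more than its radius. By (13), this has probability at most $K\sum_k\delta_k\le\delta/2$.

**Proof of Sample Complexity.** If the attempt is run, Lemmas B.2 and C.1 bound its expected cost by $K\lceil\sqrt L\rceil+90HL+1$. This is $O(HL)$, since $K\le2H$.

If $J=j\ge1$, Stage IV stops by round $r'=r_2+l_j+p+2$. It then makes at most $4Kq_{r'}=O(K^48^{l_j}q_{r_2})$ pulls, because $8^p\le8K^3$. By (14), these cases contribute
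$$O\Big(q_{r_2}\sum_jK^5\delta_j\Big)=O(q_{r_2})$$
to the expectation. The case $J=0$ is covered by Lemma C.2. Finally, $q_{r_a}=O\big(h(\Delta_a)\log(K\delta^{-1}\log(4/\Delta_a))\big)$, which proves (8).

**Proof of Batch Complexity.** By Lemma C.2 and (14), the expected number of batches is at most
$$2+r_2+\sum_jK\delta_j128^{-l_j}(l_j+p+2)\le r_2+3\le\log_2(1/\Delta_2)+8.$$
This completes the proof. ∎

*Proof of Theorem 4.2.* Take $T\in(T^*,9H)$. For small $\delta$, Lemma C.1 gives $TL\le M$ on $\mathcal E_0$. The plan of Lemma B.3(3) thus remains admissible, and the attempt returns after at most $Kn_0+TL$ pulls.

The event $\mathcal E_0^c$ has probability at most $L^{-3}$. On it, the attempt makes $O(L^2)$ pulls. Stage IV uses fresh data and, for fixed $\boldsymbol\nu$, takes $O(L)$ pulls and $O(1)$ batches in expectation. These contributions vanish. Let $T\downarrow T^*$ and apply Theorem 3.3. ∎

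## D Proof of Supporting Lemmas

### D.1 Proof of Lemma B.1

Let $D^t$ take its first $t$ rows from $D'$ and the rest from $D$. For $o\in E$, put
$$p_t(o)=\mathbb P_{D^t}(o),\qquad \sigma_t(o)=\big(p_{t-1}(o)-e^\epsilon p_t(o)\big)_+.$$
Privacy, applied to the set $\{o\in E:\sigma_t(o)>0\}$, gives $\sum_o\sigma_t(o)\le\gamma$.

If $o$ does not read a differing entry in row $t$, then $p_{t-1}(o)=p_t(o)$. For each of the at most $k$ other values of $t$, we have $p_{t-1}(o)\le e^\epsilon p_t(o)+\sigma_t(o)$. Hence
$$p_0(o)\le e^{\epsilon k}\Big(p_n(o)+\sum_{t\le n}\sigma_t(o)\Big).$$
Here $p_0(o)=\mathbb P_D(o)$ and $p_n(o)=\mathbb P_{D'}(o)$. Sum over $o\in E$. ∎

### D.2 Proof of Lemma B.2

Split the error of $\tilde y_{ja}$ into sampling error and noise, and allow $\rho/2$ for each. Given the pilot, $\hat y_{ja}$ is an average of at least $n_0$ fresh samples. Hoeffding's inequality and the Laplace tail give
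$$\mathbb P(\mathcal E_0^c)\le Km\big(4e^{-n_0\rho^2/2}+e^{-\epsilon n_0\rho/(2m)}\big)+e^{-\sqrt L}.$$
Since $n_0\rho\ge n_0\rho^2\ge L^{1/4}$ and $m=\lceil\log L\rceil$, this is at most $L^{-3}$ beyond a threshold that depends only on $K$ and $\epsilon$. ∎

### D.3 Proof of Lemma B.3

On $\mathcal E_0$ we have $\hat y\ge\theta-\rho\ge b\ge\theta-3\rho$ coordinatewise. Any chosen plan therefore has $Z\ge Z_i(\boldsymbol n,b)\ge\ell+\sqrt L$. So $Z>0$ and $Z+W>\ell$, which proves statement 1.

Take $i$ and $\boldsymbol x$ from (G2), and take $\zeta>0$ with $\inf_{\mathrm{Alt}_i}G(\boldsymbol x,\cdot)>1+\zeta$. By regularity and $\psi\ge1$, the infimum over the closure of $\mathrm{Alt}_i$ is the same. By Lemma A.1 and the density of the probes, every $\boldsymbol\lambda$ in the closure has some $j$ with
$$S_j(\boldsymbol x,\theta,\boldsymbol\lambda)>(1+\zeta)\psi(s_j).\tag{15}$$
For fixed $j$, condition (15) defines a weakly open set of instances. The closure is compact, so there is $m_0$ such that $j\le m_0$ can always be chosen. Let $\bar s=\max_{j\le m_0}s_j$.

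Fix $\alpha\ge1$ and put $n_a=\lceil\alpha x_aL\rceil$. For large $L$, we have $m\ge m_0$, $\min_an_a\ge n_0$ and $|\boldsymbol n|\le L^2$. At $y=\theta$, each bracket in (3) lies in $[-s_j,s_j]$. So for $\boldsymbol\lambda\in\mathrm{Alt}_i$ and its index $j$ from (15),
$$S_j(\boldsymbol n,b,\boldsymbol\lambda)\ge\alpha L\,S_j(\boldsymbol x,\theta,\boldsymbol\lambda)-\bar s\,(K+3\rho|\boldsymbol n|)\ge\alpha(1+\zeta)\psi(s_j)L-o(L),\tag{16}$$
uniformly in $\boldsymbol\lambda$. By (5), the plan $(i,\boldsymbol n)$ is admissible if, for all such $\boldsymbol\lambda$ and $j$,
$$S_j(\boldsymbol n,b,\boldsymbol\lambda)\ge B-\ell+(s_j/\epsilon)(\ell+\sqrt L).\tag{17}$$

Since $\ell\le B$, the right side of (17) is at most $(\bar s/\epsilon)(B+\sqrt L)=(\bar s/\epsilon)L+o(L)$ for every $\gamma$. Taking $\alpha=\bar s/\epsilon$ in (16) proves statement 2.

In the first attempt $\ell/L\to c$, so the right side of (17) is $\psi(s_j)L+o(L)$. Taking $\alpha=1$ gives an admissible plan with $|\boldsymbol n|\le|\boldsymbol x|L+K\le TL$ for small $\delta$. This proves statement 3. ∎

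### D.4 Proof of Lemma C.1

Let $x_a=4h(\Delta_a)$ for $a>1$ and $x_1=x_2$, so that $|\boldsymbol x|\le8H$. Under any $\boldsymbol\lambda\in\mathrm{Alt}_1$, some arm $a$ beats arm 1. The mean of one of these two arms has therefore moved by at least $\Delta_a/2$. For that arm, (9) with $t=\min\{\epsilon,2\Delta_a\}$ gives $d_\epsilon\ge t\Delta_a/4\ge1/x_a$. Since $x_1\ge x_a$, we get $G(\boldsymbol x,\boldsymbol\lambda)\ge1$, and hence $T^*\le8H$.

Now assume $\mathcal E_0$. For $a\notin\{1,\hat a\}$, the argument of $h$ in (7) is at least $\max\{\Delta_a-2\rho,\rho\}\ge\Delta_a/3$. If $\hat a\ne1$, then $\Delta_{\hat a}\le2\rho$, so the term for $a=1$ is at most $h(\Delta_{\hat a}/2)$. As $h(z/3)\le9h(z)$, we obtain $\hat H\le9H$. Once $\rho<\Delta_2/3$, we have $\hat a=1$ and each argument is within $2\rho$ of $\Delta_a$. This gives the convergence. ∎

### D.5 Proof of Lemma C.2

After step 3 of round $r$, every arm has level at least $r-p$, and
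$$\text{every dormant arm satisfies }\hat\mu_a+3e_a<u.\tag{18}$$

**Stopping round.** Write $\Delta=\Delta_2$. Let $r'=r_2$ if $J=0$, and $r'=\max\{r_2,J+p+2\}$ otherwise. Note that $r'\ge4$. Suppose that round $r'$ is reached. No estimate held after step 1 of round $r'-1$ or $r'$ comes from a bad level, so each has error at most $\max\{e_a,\Delta/16\}$. Let $u$ be the value computed in round $r'-1$.

In round $r'-1$, every arm has $\hat\mu_a-e_a\le\mu_a+\Delta/16$, and $\hat\mu_1+e_1\ge\mu_1-\Delta/16$. Hence $u\le\mu_1+\Delta/16$ and $\hat\mu_1+3e_1\ge u$. By (18), arm 1 is active in round $r'$. It then has $e_1\le\Delta/16$ and $\hat\mu_1-e_1\ge\mu_1-\Delta/8$.

Consider an arm $a\ne1$ after step 1 of round $r'$.

*Case 1: $e_a\le\Delta/4$.* Then $\hat\mu_a+e_a\le\mu_a+\Delta/2\le\mu_1-\Delta/2$.

*Case 2: $e_a>\Delta/4$.* The arm is dormant. Let $\hat\mu'$ and $e'\ge e_a$ be its values in round $r'-1$. By (18), $\mu_a\le\hat\mu'+e'<u-2e'$. If the arm was not re-measured, this gives $\hat\mu_a+e_a<u-2e_a$. If it was, then $e'\ge2e_a$, and again $\hat\mu_a+e_a\le\mu_a+2e_a<u-2e_a$. Finally, $u-2e_a<\mu_1-\Delta/8$.

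In both cases $\hat\mu_a+e_a<\hat\mu_1-e_1$, so Stage IV returns in round $r'$.

**Number of pulls when $J=0$.** Only levels up to $r_2$ are used, so every estimate is within its radius. Then $u\le\mu_1\le\hat\mu_1+e_1$, and arm 1 is always active. Hence $u\ge\mu_1-2\eta_r$ in round $r$.

An arm $a>1$ that is active in round $r_a$ has $\hat\mu_a+8e_a\le\mu_a+9\eta_{r_a}<u$, so it becomes dormant. An arm that becomes dormant in round $k$ has $\Delta_a>7\eta_k$. In later rounds it satisfies $\hat\mu_a+3e_a\le\mu_a+4\eta_k<\mu_1-3\eta_k<u$, so it is never revived.

While active, arm $a>1$ therefore costs at most $\sum_{r\le r_a}\lceil q_r\rceil\le4q_{r_a}$ pulls, and arm 1 costs at most $4q_{r_2}$. Dormant arms are measured only in rounds $r>p$, where together they cost at most $2Kq_{r-p}\le2q_r$. Over all rounds they cost at most $4q_{r_2}$. Adding these bounds proves the lemma. ∎
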